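# A Trade-off Between the Order and the Number of Sums-of-Squares Cuts in Binary Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recent algorithm for mixed-integer polynomial optimization alternates between solving a mixed-integer linear relaxation and adding a linear cut with a sums-of-squares certificate of order $r$. We study how many cuts are needed when the certificates use the original constraints only. Our instance minimizes a product of two affine functions of $n$ binary variables, written in epigraph form with sufficiently wide bounds on the epigraph variable. For every $1\le r\le n/2$ and every way of selecting the cuts, reducing the absolute gap below $1/(16n^3)$ takes at least $2^{\,n-2r-O(\sqrt{r\log n}+\log n)}$ cuts. Conversely, $2^{\,n-2r+2}$ suitably chosen cuts close the gap for every unconstrained binary quadratic problem. Up to the error term, each additional order therefore saves a factor of four in the worst case. We extend the lower bound to branching on variables and to relaxations with auxiliary continuous variables.

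**Keywords.** Polyhedral outer approximation, sums of squares, binary quadratic optimization, iteration complexity

## 1 Introduction

Outer approximation methods solve a mixed-integer nonlinear problem through a sequence of mixed-integer linear programs (MILPs), each of which has one more cut than its predecessor. Eggen, Kronqvist, Lundell and Volkwein [Egg+26] bring this scheme to nonconvex polynomial problems. Their algorithm `HYP-SOS` obtains each cut from level $r$ of the moment-/sums-of-squares (SOS) hierarchy [Las01]. They prove convergence under an exactness assumption, and they report instances on which order 3 performs far better than order 2. They do not bound the number of iterations.

For binary problems, the method combines two strong tools: the MILP solver treats integrality exactly, and the certificates may use the equations $x_i^2=x_i$. One may hope that a moderate order and a moderate number of cuts are enough together. The lower bounds we know of concern the two tools separately.

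On the polyhedral side, Hijazi, Bonami and Ouorou [HBO14] show that gradient cuts need $2^n$ iterations for the constraint $\sum_i(x_i-\frac12)^2\le\frac{n-1}4$. However, a single certificate of order 1 refutes this constraint over $\{0,1\}^n$. The hiding-set bounds of Kaibel and Weltge [KW15] apply to all valid inequalities, so they give nothing when one valid inequality suffices but is hard to certify. The branch-and-bound lower bounds in [Jer74; DDM23] concern linear relaxations.

On the SOS side, Grigoriev [Gri01] and Laurent [Lau03] show that a single certificate can require order about $n/2$ (see also [KLM16]), and Fawzi, Saunderson and Parrilo [FSP16] show that this order suffices for quadratic objectives. The size bounds in [LRS15; KL26] apply to general semidefinite relaxations, but these have no integer variables and are not tailored to one objective.

We determine the trade-off for the combined method, up to lower-order terms in the exponent. For even $n\ge4$, consider

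$$
q_n(x)=\Big(\sum_{i=1}^n x_i-\frac n2\Big)\Big(\sum_{i=1}^n (n^2+i)\,x_i-\frac{n^3}2\Big)
$$

with an epigraph variable $z\in[-B,B]$. The minimum over $\{0,1\}^n$ is $0$, so the valid inequality $z\ge0$ closes the gap. Let $N_r$ be the least number of cuts of order $r$ that raise the MILP bound above $-1/(16n^3)$. For $B\ge n^6$ and $1\le r\le n/2$, we prove

$$
2^{\,n-2r}\,n^{-17}e^{-11\sqrt{r\ln n}}\ \le\ N_r\ \le\ 2^{\,n-2r+2}.
$$

Thus every order $r=o(n)$ needs $2^{\,n-o(n)}$ cuts, and $2^{o(n)}$ cuts need order $n/2-o(n)$. The lower bound holds for every selection rule, including that of `HYP-SOS`. The upper bound uses a particular rule, and we do not claim that `HYP-SOS` attains it. As in [Egg+26], certificates are built from the original constraints and not from earlier cuts.

The proof starts from Grigoriev's functional and from Blekherman's description of symmetric sums of squares. We split this description into two parts as Lee, Prakash, de Wolf and Yuen do in [Lee+16]. Their degree bounds, and those in [KPW21], leave constant or logarithmic factors open, whereas the term $2r$ requires an estimate that loses no constant factor in the degree. The new ingredients are such an estimate and an objective that stays hard on every subcube containing many minimizers.

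Section 2 fixes the model and collects known results. Section 3 proves the estimate for sums of squares, and Section 4 derives the lower bound (Theorem 4.4). The upper bound and the extension to auxiliary variables follow in Section 5. Section 6 gives an example in which one additional order reduces the number of cuts from exponentially many to one.

## 2 Preliminaries

### 2.1 Definitions and Notation

A *subcube* of $\{0,1\}^n$ is obtained by fixing some coordinates. The remaining coordinates are *free*. We write $|x|=\sum_i x_i$. A polynomial is *$r$-SOS* on a subcube if it agrees there with a sum of squares of polynomials of degree at most $r$.

Let $q$ be a quadratic polynomial with minimum $q_{\min}$ over $\{0,1\}^n$, and let $B>|q_{\min}|$. We consider the epigraph formulation

$$
\begin{aligned}
\min_{x,z}\quad & z\\
\text{s.t.}\quad & z-q(x)\ge0,\qquad -B\le z\le B,\\
& \pm(x_i^2-x_i)\ge0,\quad 0\le x_i\le1,\quad x_i\in\mathbb Z\quad\text{for } i=1,\dots,n.
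\end{aligned}\tag{BQP}
$$

### 2.2 Cuts of Order $r$

**Definition 2.1.** Let $\lambda\in\mathbb R$, let $\ell$ be affine and let $F_0$ be a subcube. The inequality $\lambda z\ge\ell(x)$ is a *cut of order $r$ on $F_0$* if

$$
\lambda z-\ell(x)=\sigma_0+\sigma_1\cdot(z-q(x))+\sigma_2\cdot(B^2-z^2)\quad\text{on }F_0\times\mathbb R,\tag{1}
$$

where $\sigma_0,\sigma_1,\sigma_2$ are sums of squares in $\mathbb R[x,z]$ of degrees at most $2r$, $2r-2$ and $2r-2$. If $F_0$ is not mentioned, it is $\{0,1\}^n$.

**Remark 2.2.** The cuts of order $r$ are exactly the inequalities from which `HYP-SOS` chooses, up to normalization. That algorithm requires $\lambda z-\ell$ to lie in the $r$-truncated quadratic module generated by $z-q$, $B^2-z^2$ and $\pm(x_i^2-x_i)$, which implies (1). Conversely, the difference of the two sides of (1) has the form $\sum_i p_i\cdot(x_i^2-x_i)$ with $\deg p_i\le 2r-2$. Each $p_i$ is a difference of two sums of squares of degree at most $2r-2$.

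**Definition 2.3.** The *MILP bound* of a family of cuts is the minimum of $z$ over all $(x,z)\in\{0,1\}^n\times[-B,B]$ that satisfy them. For $\gamma>0$, let $N_r(q,\gamma)$ be the least size of a family of cuts of order $r$ whose MILP bound exceeds $q_{\min}-\gamma$.

### 2.3 Sums of Squares on the Cube

Let $p\in\mathbb R[x_1,\dots,x_m]$. We denote by $\tau\mapsto E_\tau[p]$ the polynomial of degree at most $m$ whose value at $i\in\{0,\dots,m\}$ is the mean of $p$ over $\{x\in\{0,1\}^m : |x|=i\}$. This is the functional of [Gri01]. It depends only on the values of $p$ on the cube. It maps a product of $j$ distinct variables to $\binom\tau j/\binom mj$, so its degree in $\tau$ is at most $\deg p$. We use three rules, valid for all real $\tau$:

- **(E1)** $E_\tau[\ell]=\ell(\tau/m,\dots,\tau/m)$ if $\ell$ is affine.
- **(E2)** $E_\tau[(|x|-\tau)p]=0$ if $\deg p\le m-1$.
- **(E3)** $E_{m-\tau}[p(1-x_1,\dots,1-x_m)]=E_\tau[p]$.

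Each rule compares polynomials in $\tau$ of degree at most $m$ that agree at $0,\dots,m$. Applying the next theorem to the symmetrization of $p$ gives the form stated here.

**Theorem 2.4** (Blekherman, see [Lee+16, Theorem 2.4])**.** *Let $2r\le m$ and let $p$ be $r$-SOS on $\{0,1\}^m$. Then*

$$
E_t[p]=\sum_{j=0}^r\omega_j(t)\,s_j(t),\qquad \omega_j(t)=\prod_{i=0}^{j-1}(t-i)(m-t-i),
$$

*where $s_j$ is a univariate sum of squares of degree at most $2(r-j)$.*

**Theorem 2.5** ([FSP16])**.** *Let $m\le 2r-1$. Every quadratic polynomial that is nonnegative on $\{0,1\}^m$ is $r$-SOS there.*

The source states this for quadratic forms on $\{-1,1\}^{m+1}$, with squares of polynomials of degree $\lceil (m+1)/2\rceil$. Our version follows by an affine change of variables and homogenization.

We also use two extremal properties of the Chebyshev polynomials $T_d$ (cf. [Riv90]). First, on an interval of length $4\rho$, some monic polynomial of degree $L$ is bounded in absolute value by $2\rho^L$. Second, if $\deg f\le d$ and $|f|\le1$ on $[-1,1]$, then $|f(y)|\le T_d(|y|)$ for real $y$ with $|y|\ge1$.

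Finally, the binary entropy satisfies $H(\alpha)\le2\sqrt{\alpha(1-\alpha)}$ (cf. [Top01]). Hence

$$
\binom mj\le2^{mH(j/m)}\le4^{\sqrt{j(m-j)}}.\tag{2}
$$

## 3 Negative Values of Symmetrized Sums of Squares

At a non-integer $\tau$, the functional $E_\tau$ can be negative on a sum of squares. We show that a negative value of significant size forces $\binom m{\lfloor\tau\rfloor}$ to be at most about $4^r$. Throughout this section, let $1\le r\le m/2$ and $b_i=i(m+1-i)$.

The first lemma concerns polynomials that vanish at the first few integers. Estimates of this kind, with different proofs, appear in quantum query complexity [Aar05; KŠW07].

**Lemma 3.1.** *Let $0\le j\le\kappa\le m$ be integers. Let $f\in\mathbb R[t]$ have degree at most $2r-1$ and vanish at $0,\dots,\kappa-1$. Then*

$$
|f(\kappa)|\prod_{i=j+1}^{\kappa}\frac{b_i}{r^2}\le2\|f\|,\qquad\text{where }\ \|f\|^2=\sum_{i=0}^m f(i)^2 .
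$$

*Proof.* Consider the difference operator of the discrete Chebyshev polynomials,

$$
(\mathcal Dg)(t)=b_{t+1}\big(g(t)-g(t+1)\big)+b_t\big(g(t)-g(t-1)\big).
$$

Since $b_0=b_{m+1}=0$, it acts on functions on $\{0,\dots,m\}$ as a symmetric tridiagonal matrix. It maps $t^d$ to $d(d+1)t^d$ plus terms of lower degree. The polynomials of degree at most $2r-1$ therefore form an invariant subspace, on which all eigenvalues lie in $[0,4r^2]$.

Let $L=\kappa-j$, and choose a monic polynomial $P$ of degree $L$ with $|P|\le2r^{2L}$ on $[0,4r^2]$. By symmetry of $\mathcal D$, we have $\|P(\mathcal D)f\|\le2r^{2L}\|f\|$.

In row $j$ of $P(\mathcal D)$, all entries to the right of column $\kappa$ vanish, and the entry in column $\kappa$ is $(-1)^Lb_{j+1}\cdots b_\kappa$. Since $f$ vanishes at $0,\dots,\kappa-1$,

$$
|(P(\mathcal D)f)(j)|=b_{j+1}\cdots b_\kappa\,|f(\kappa)|.
$$

The left-hand side is at most $\|P(\mathcal D)f\|$. □

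**Lemma 3.2.** *Let $0\le\kappa\le r$ and $\Lambda\ge 0$. Suppose that $\prod_{i=j+1}^\kappa (b_i/r^2)\le e^\Lambda$ for all $0\le j\le\kappa$. Then*

$$
\binom m\kappa\le m\,4^r\exp\big(\Lambda+\sqrt{8r\Lambda}\big).
$$

*Proof.* Let $j$ be the largest index in $\{0,\dots,\kappa\}$ with $b_j\le r^2$. By (2), we have $\binom mj\le4^r$ and thus $\binom m{j+1}\le m4^r$. So we may assume $\kappa\ge j+2$.

For $j<i\le\kappa$, put $\beta_i=\ln(b_i/r^2)>0$ and $\lambda_i=\ln(r/i)\ge0$. All sums below run over $j+2\le i\le\kappa$. Since

$$
\binom mi\Big/\binom m{i-1}=\frac{b_i}{i^2}=e^{\beta_i+2\lambda_i}
$$

and $\sum\beta_i\le\Lambda$, it suffices to show $\sum\lambda_i\le\sqrt{2r\Lambda}$.

The inequality $\ln y\le(y-1)/\sqrt y$ for $y\ge1$ gives $\lambda_i^2\le(r-i)^2/(ri)\le(r-i)/i$. Using $m+1-i\ge r$, we obtain for $j+2\le i\le\kappa$

$$
\beta_i-\beta_{i-1}\ge\frac{b_i-b_{i-1}}{b_i}=\frac{m+2-2i}{i(m+1-i)}\ge\frac1i-\frac1r\ge\frac{\lambda_i^2}r .
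$$

Summing twice and using $\beta_{j+1}>0$ yields $r\Lambda\ge\sum(\kappa+1-i)\lambda_i^2$. Both factors in this sum decrease with $i$. Chebyshev's sum inequality and the Cauchy–Schwarz inequality now give

$$
r\Lambda\ge\frac{\kappa-j}2\sum\lambda_i^2\ge\frac12\Big(\sum\lambda_i\Big)^2 .\qquad\square
$$

Part (a) of the next proposition is the derivation of Grigoriev's bound from Theorem 2.4, as in [Lee+16]. Part (b) is the estimate that we need.

**Proposition 3.3.** *Let $p$ be $r$-SOS on $\{0,1\}^m$. Suppose that $E_\tau[p]\le-\eta<0$ for a non-integer $\tau\in(0,m/2]$, and put $\kappa=\lfloor\tau\rfloor$.*

*(a) We have $\kappa\le r-2$.*

*(b) If $p\le A$ on $\{0,1\}^m$ and $e^\Lambda\ge2+m^{3/2}A/\eta$, then $\binom m\kappa\le m\,4^r\exp(\Lambda+\sqrt{8r\Lambda})$.*

*Proof.* In Theorem 2.4, the terms with $j\le\kappa+1$ are nonnegative at $\tau$. Hence $G=\sum_{j\ge\kappa+2}\omega_js_j$ satisfies $G(\tau)\le-\eta$. In particular, this sum is not empty, which proves (a).

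All terms $\omega_js_j$ are nonnegative at $0,\dots,m$, so $0\le G\le A$ at these points. Moreover, $\deg G\le2r$ and

$$
G(t)=t(t-1)\cdots(t-\kappa)\,g(t)
$$

for a real polynomial $g\ne0$. Define the real polynomial $\tilde g$ by keeping the leading coefficient of $g$ and replacing every root $\zeta$ with $\operatorname{Re}\zeta<\tau$ by $2\tau-\bar\zeta$. Then $|\tilde g(t)|\le|g(t)|$ for real $t\ge\tau$, with equality at $\tau$. All roots of $\tilde g$ have real part at least $\tau$, and therefore

$$
|\tilde g(\kappa)|\ge|\tilde g(\tau)|=|g(\tau)|\ge\frac{\eta}{(\kappa+1)!}.
$$

The polynomial $f(t)=\tilde g(t)\prod_{i=0}^{\kappa-1}(t-i)$ has degree at most $2r-1$ and vanishes at $0,\dots,\kappa-1$. It satisfies $|f(\kappa)|\ge\eta/(\kappa+1)\ge2\eta/m$. For integers $\kappa<i\le m$, we have $|f(i)|\le G(i)/(i-\kappa)\le A$. Thus $\|f\|\le|f(\kappa)|+\sqrt m\,A$, and Lemma 3.1 gives

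$$
\prod_{i=j+1}^\kappa\frac{b_i}{r^2}\le2+\frac{m^{3/2}A}\eta\le e^\Lambda\qquad\text{for }0\le j\le\kappa .
$$

Lemma 3.2 completes the proof. □

## 4 A Lower Bound on the Number of Cuts

In this section, $n\ge4$ is even, $1\le r\le n/2$, $B\ge n$ and $\gamma=1/(16n^3)$. We write $q=q_n=uv$ with

$$
u(x)=|x|-\frac n2,\qquad a(x)=\sum_{i=1}^n i\,x_i,\qquad v(x)=n^2u(x)+a(x).
$$

On the cube, $u$ is an integer and $0\le a\le n^2$. Hence $q\ge|u|\,(n^2|u|-a)\ge0$, and

$$
|v|\le n^3,\qquad 0\le q\le n^4\qquad\text{on }\{0,1\}^n.\tag{3}
$$

The minimum $q_{\min}=0$ is attained at every point of $V=\{x\in\{0,1\}^n : u(x)=0\}$.

To raise the MILP bound above $-\gamma$, the cuts must remove $(x,-\gamma)$ for every $x\in V$. Consider a cut $\lambda z\ge\ell(x)$ of order $r$ on a subcube $F_0$. Evaluating (1) at $z=0$ shows $\ell\le0$ on $V\cap F_0$. So the cut can remove such a point with $x\in F_0$ only if $\lambda>0$, and we normalize it to $\lambda=1$. We say that the cut *covers*

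$$
T=\{x\in V\cap F_0 : \ell(x)>-\gamma\}.
$$

We fix a cut with $T\neq\emptyset$ and bound the size of $T$ in three steps.

**Lemma 4.1.** *There are a subcube $F$ with $T\subseteq F\subseteq F_0$ and a number $c\in\mathbb R$ such that*

$$
\ell(x)\ge c\,u(x)-(n+1)\gamma\qquad\text{for all }x\in F.\tag{4}
$$

*Proof.* Let $x^*$ maximize $\ell$ over $V\cap F_0$, so that $-\gamma<\ell(x^*)\le0$. Let $w_i$ be the coefficient of $x_i$ in $\ell$. If $i$ and $j$ are free in $F_0$ with $x_i^*=1$ and $x_j^*=0$, then exchanging these entries shows $w_i\ge w_j$. Hence there is a number $c$ such that, for all free $i$, we have $w_i\ge c$ if $x^*_i=1$ and $w_i\le c$ if $x^*_i=0$. On $F_0$, it follows that

$$
\ell(x)=\ell(x^*)+c\,u(x)-\sum_{i\text{ free}}|w_i-c|\,|x_i-x_i^*| .
$$

Obtain $F$ from $F_0$ by fixing $x_i=x_i^*$ whenever $|w_i-c|\ge\gamma$. The displayed identity implies both $T\subseteq F$ and (4). □

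All points of $V\cap F$ have the same number $d_0$ of zeros and the same number $d_1$ of ones among the free coordinates of $F$. Thus

$$
|T|\le\binom{d_0+d_1}{d_1},\qquad d_0,d_1\le\frac n2.\tag{5}
$$

By (4), the cut has essentially one slope $c$ in the direction of $u$. The slope of $q$ in this direction is $a(x)$, which varies over $V\cap F$. The next lemma turns this mismatch into a negative value of $E_\tau$.

**Lemma 4.2.** *Suppose that $d_0,d_1\ge2$ and $m:=d_0+d_1-2\ge2r$. Then there are a polynomial $p$ that is $r$-SOS on $\{0,1\}^m$ and a non-integer $\tau\in(0,m/2]$ with*

$$
E_\tau[p]\le-\frac1{8n^2}\qquad\text{and}\qquad\min(d_0,d_1)\le\lfloor\tau\rfloor+2 .
$$

*If $B\ge n^6$, then in addition $p\le12n^6$ on $\{0,1\}^m$.*

*Proof.* **Choice of $\tau$.** Let $i$ and $j$ be the smallest and the largest free index of $F$. Then $j-i\ge3$. Fixing $(x_i,x_j)$ to $(1,0)$ or to $(0,1)$ gives two subcubes of $F$, each of which we identify with $\{0,1\}^m$. On both, $u$ equals the sum of the $m$ free variables minus $k$, where $k=d_1-1\in\{1,\dots,m-1\}$.

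The values of $E_k[a]$ on the two subcubes differ by $j-i$. So on one of them, $\alpha=E_k[a]$ satisfies $|\alpha-c|\ge3/2$. We work on this subcube and put

$$
\theta=-\frac{\operatorname{sign}(\alpha-c)}{2n^2},\qquad\tau=k+\theta .
$$

By (E1), we have $E_\tau[u]=\theta$ and $E_\tau[a]=\alpha+\bar a\theta$, where $\bar a\le n$ is the mean of the $m$ free indices. Since $0<\tau<m$, rule (E1) also shows that $E_\tau$ preserves the affine inequality (4). Hence

$$
\begin{aligned}
E_\tau[\theta v-\ell]&\le(n^2+\bar a)\theta^2+(\alpha-c)\theta+(n+1)\gamma\\
&\le\frac1{2n^2}-\frac3{4n^2}+\frac1{8n^2}=-\frac1{8n^2}.
\end{aligned}\tag{6}
$$

**Choice of $p$.** With the polynomials from (1), define

$$
S(x,z)=\sigma_0(x,z)+\sigma_2(x,z)(B^2-z^2),\qquad p(x)=S\big(x,\theta v(x)\big).
$$

The substitution $z=\theta v(x)$ is affine and does not increase degrees. To see that $p$ is $r$-SOS, it therefore suffices to show that $B^2-\theta^2v^2$ is 1-SOS. Write $\theta v=\sum_{l=0}^n c_ly_l$ with $c_l\ge0$, where $y_0=\pm1$ and $y_l=\pm(2x_l-1)$ for $l\ge1$. Then $\sum_l c_l$ is the maximum of $|\theta v|$ on $\{0,1\}^n$, which is at most $n/2\le B$ by (3). The claim follows from the identity

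$$
\Big(\sum_l c_l\Big)^2-\Big(\sum_l c_ly_l\Big)^2=\sum_{l<l'}c_lc_{l'}(y_l-y_{l'})^2\qquad\text{on }\{0,1\}^n .
$$

Substituting $z=\theta v$ into (1) gives

$$
\theta v-\ell=p+\sigma_1(x,\theta v)\,v\cdot(\theta-u)
$$

on our subcube. Here $\theta-u$ is $\tau$ minus the sum of the free variables, and $\sigma_1(x,\theta v)\,v$ has degree at most $2r-1\le m-1$. By (E2), the functional $E_\tau$ vanishes on the last term. So (6) yields $E_\tau[p]\le-1/(8n^2)$.

**Upper bound on $p$.** Let $B\ge n^6$. Evaluating (1) at $z=q(x)$ shows $\ell\le q$ on $F$. The subcube $F$ contains points with $u=1$ and points with $u=-1$, and $q\le2n^2$ at all of them. Thus (4) gives $|c|\le2n^2+1$, and then $-\ell\le n^6$ on $F$. By (1) and (3),

$$
0\le S(x,z)\le z-\ell(x)\le2n^6\qquad\text{for }x\in F,\ z\in[n^4,n^6].
$$

For fixed $x$, the polynomial $S(x,\cdot)$ has degree at most $2r\le n$. The increasing affine map from $[n^4,n^6]$ onto $[-1,1]$ sends $\theta v(x)\in[-n/2,n/2]$ into $[-1-3/n^2,-1]$. Since $1+3/n^2\le\cosh(\sqrt6/n)$, we conclude

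$$
p(x)\le2n^6\,T_n(1+3/n^2)\le2n^6\cosh\sqrt6\le12n^6 .
$$

**Reflection.** If $\tau\le m/2$, we are done, because $d_1=k+1\le\lfloor\tau\rfloor+2$. Otherwise we complement all variables of $p$ and replace $\tau$ by $m-\tau=d_0-1-\theta$. By (E3), the value $E_\tau[p]$ is unchanged, and now $d_0\le\lfloor\tau\rfloor+2$. □

**Proposition 4.3.** *A cut of order $r$ on any subcube covers at most $\binom{n/2+r}r$ points of $V$. If $B\ge n^6$, it also covers at most $n^{16}\,4^r e^{11\sqrt{r\ln n}}$ points.*

*Proof.* Put $d=\min(d_0,d_1)$. By (5), the first claim follows once we know that $d\le r$.

If Lemma 4.2 does not apply, then $d\le1$ or $d_0+d_1\le2r+1$. In both cases $d\le r$ and $|T|\le\max(n,2\cdot4^r)$, so both claims hold.

Otherwise, take $p$ and $\tau$ from Lemma 4.2 and let $\kappa=\lfloor\tau\rfloor$. Proposition 3.3(a) gives $d\le\kappa+2\le r$. If $B\ge n^6$, we apply Proposition 3.3(b) with $A=12n^6$, $\eta=1/(8n^2)$ and $\Lambda=13\ln n$. This is allowed because $2+96n^{19/2}\le n^{13}$ for $n\ge4$. Since $0\le d-2\le\kappa\le m/2$,

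$$
|T|\le\binom{m+2}d\le n^2\binom m{d-2}\le n^2\binom m\kappa\le n^{16}\,4^r e^{\sqrt{104\,r\ln n}} .\qquad\square
$$

The main result now follows by counting.

**Theorem 4.4.** *Let $n\ge4$ be even, $1\le r\le n/2$ and $\gamma=1/(16n^3)$.*

*(a) If $B\ge n$, then $N_r(q_n,\gamma)\ge\binom n{n/2}\big/\binom{n/2+r}r$.*

*(b) If $B\ge n^6$, then $N_r(q_n,\gamma)\ge2^{\,n-2r}\,n^{-17}e^{-11\sqrt{r\ln n}}$.*

*Proof.* Every point of $V$ must be covered by some cut, and $|V|=\binom n{n/2}\ge2^n/n$. Apply Proposition 4.3. □

For $n=100$, part (a) gives more than $7\cdot10^{25}$ cuts at order 2 and more than $4\cdot10^{24}$ cuts at order 3.

To apply the theorem to `HYP-SOS`, we must rule out early termination. That algorithm scales a cut so that the coefficients of the variables have absolute value at most 1. It stops when the largest violation at the current MILP solution is smaller than a tolerance $\varepsilon$. The following cuts have the form of the optimality cuts in [LL93]. We write $\Delta(x,\bar x)$ for the Hamming distance to a binary point $\bar x$, regarded as an affine function of $x$.

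**Lemma 4.5.** *For every quadratic $q$ and every $\bar x\in\{0,1\}^n$, the inequality $z\ge q(\bar x)-M\Delta(x,\bar x)$ is a cut of order 1 if $M$ is large enough. For $q=q_n$, one can take $M=3n^3$.*

*Proof.* Let $\xi=x-\bar x$. On the cube, $\xi_i=(1-2\bar x_i)\xi_i^2$ and $\Delta(x,\bar x)=\|\xi\|_2^2$. Hence $q(x)-q(\bar x)+M\Delta(x,\bar x)$ agrees there with a quadratic form in $\xi$. This form is positive semidefinite as soon as

$$
M\ge\|\nabla q(\bar x)\|_\infty+\tfrac12\|\nabla^2q\|_2 .
$$

Adding $z-q(x)$ gives (1). For $q_n$, the right-hand side is at most $n^3+\frac n2(n^2+n)+n(n^2+n)\le3n^3$. □

**Corollary 4.6.** *Consider (BQP) for $q_n$. Under the respective assumptions on $B$, the bounds of Theorem 4.4 also hold for:*

*(a) the number of iterations of `HYP-SOS` with order $r$ and tolerance $\varepsilon\le1/(48n^6)$, started from the linear constraints of (BQP);*

*(b) the total number of cuts in any tree that branches on the variables $x_i$, generates cuts of order $r$ on the subcubes of its nodes, and reaches an MILP bound above $-\gamma$ at every leaf.*

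*Proof.* (a) As long as the MILP solution $(\bar x,\bar z)$ has $\bar z\le-\gamma$, the scaled cut from Lemma 4.5 is violated by at least $\gamma/(3n^3)\ge\varepsilon$. So the algorithm does not stop before the MILP bound exceeds $-\gamma$.

(b) Each $x\in V$ lies in a leaf and is covered by a cut from that leaf or from one of its ancestors. Proposition 4.3 applies to all these cuts. □

**Remark 4.7.** 1) The sparse variants in [Egg+26, Section 6] choose from subsets of the cuts of order $r$. They also need at least $N_r(q_n,\gamma)$ cuts to raise the bound above $-\gamma$.

2) Adding a large multiple of $\sum_i(x_i^2-x_i)$ makes $q_n$ convex and does not affect (1). Hence the lower bounds also hold for convex binary quadratic problems.

## 5 Upper Bounds and Auxiliary Variables

Fixing variables costs nothing in the order, provided that the order is at least 2. For $J\subseteq\{1,\dots,n\}$ and $\xi\in\{0,1\}^J$, let $p_\xi$ denote the polynomial obtained from $p$ by substituting $x_J=\xi$.

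**Lemma 5.1.** *If $p$ is quadratic and $M$ is large enough, then $p-p_\xi+M\Delta(x_J,\xi)$ is 2-SOS on $\{0,1\}^n$.*

*Proof.* For $i\in J$, let $\delta_i=x_i$ if $\xi_i=0$, and $\delta_i=1-x_i$ otherwise. The polynomial equals $\sum_{i\in J}\delta_i\,(M+a_i)$ with affine polynomials $a_i$ that do not depend on $M$. For large $M$, each $M+a_i$ is a nonnegative combination of $1$, the $x_j$ and the $1-x_j$. The product of any of these with $\delta_i$ takes values in $\{0,1\}$ on the cube, so it equals its own square there. □

**Theorem 5.2.** *For every instance of (BQP) and every $r\ge2$, some family of at most $\max(1,2^{\,n-2r+1})$ cuts of order $r$ has MILP bound $q_{\min}$. For $r=1$, the same holds with $2^n$ cuts.*

*Proof.* For $r=1$, take the cuts of Lemma 4.5 for all $\bar x$. For $r\ge2$, choose $J$ with $|J|=\max(0,n-2r+1)$, and let $\mu_\xi$ be the minimum of $q_\xi$ on the cube. The polynomial $q_\xi-\mu_\xi$ involves at most $2r-1$ variables, so it is $r$-SOS by Theorem 2.5. By Lemma 5.1,

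$$
z\ge\mu_\xi-M\Delta(x_J,\xi)
$$

is a cut of order $r$ for each $\xi\in\{0,1\}^J$. At a binary point $x$, the cut with $\xi=x_J$ enforces $z\ge\mu_\xi\ge q_{\min}$. □

Together, Theorems 4.4 and 5.2 show that for $B\ge n^6$, uniformly in $1\le r\le n/2$,

$$
\log_2N_r\big(q_n,\tfrac1{16n^3}\big)=n-2r+O\big(\sqrt{r\log n}+\log n\big).
$$

The usual remedy for slow outer approximation is to introduce auxiliary variables [HBO14]. We now quantify their effect. Let continuous variables $y_1,\dots,y_s$ stand for arbitrary polynomials $p_1(x),\dots,p_s(x)$. A *lifted cut of order $r$* is an inequality $\lambda z+\mu^\top y\ge\ell(x)$ such that $\lambda z+\sum_j\mu_jp_j(x)-\ell(x)$ has a representation as in (1). The order is thus measured after substitution. The MILP bound is defined as before with $y\in\mathbb R^s$, and any bounds on $y$ count as lifted cuts.

**Theorem 5.3.** *Let $0\le s<n$.*

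*(a) For any $p_1,\dots,p_s$, a family of $C$ lifted cuts of order $r$ with MILP bound above $q_{\min}-\gamma$ satisfies $C^{s+1}\ge N_r(q,\gamma)$. In the setting of Theorem 4.4(b), this gives*

$$
(s+1)\log_2C+2r\ \ge\ n-O\big(\sqrt{r\log n}+\log n\big).
$$

*(b) For every instance of (BQP), there are quadratic polynomials $p_1,\dots,p_s$ and at most $(s+1)\,2^{\lceil n/(s+1)\rceil}$ lifted cuts of order 2 with MILP bound $q_{\min}$.*

*Proof.* (a) Let $\mu^1,\dots,\mu^C\in\mathbb R^s$ be the coefficient vectors of $y$ in the cuts. By Farkas' lemma, the projection of the system onto $(x,z)$ is described by the combinations of the cuts that correspond to extreme rays of

$$
\Big\{\pi\in\mathbb R^C_{\ge0} : \sum_i\pi_i\mu^i=0\Big\}.
$$

Each such combination is a cut of order $r$. An extreme ray is determined by its support, which has at most $s+1$ elements. So at most $C^{s+1}$ cuts of order $r$ give the same MILP bound.

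(b) Partition $\{1,\dots,n\}$ into sets $J_0,\dots,J_s$ of size at most $\lceil n/(s+1)\rceil$. Write $q=p_0+\dots+p_s$ so that every quadratic monomial of $p_j$ contains a variable from $J_j$. Then $(p_j)_\xi$ is affine for all $\xi\in\{0,1\}^{J_j}$. Abbreviate $y_0=z-y_1-\dots-y_s$. By Lemma 5.1, the inequalities

$$
y_j\ge(p_j)_\xi(x)-M\Delta(x_{J_j},\xi)\qquad\text{for }0\le j\le s,\ \xi\in\{0,1\}^{J_j}
$$

are lifted cuts of order 2. At a binary point they imply $y_j\ge p_j(x)$ for all $j$, and hence $z\ge q(x)$. □

The construction in (b) is a grouped version of Glover's linearization [Glo75]. In the setting of Theorem 4.4(b), the two parts match in two regimes:

- For fixed $s$ and $2\le r=o(n)$, the least number of lifted cuts, with the best choice of $p_1,\dots,p_s$, is $2^{\,n/(s+1)+o(n)}$.
- For $2\le r\le\rho n$ with fixed $\rho<1/2$, polynomially many lifted cuts require $s=\Omega(n/\log n)$, and $s=O(n/\log n)$ is enough.

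## 6 A Jump Between Consecutive Orders

The factor of four per order describes the worst case. On a single instance, one more order can achieve much more, as observed numerically in [Egg+26, Table 1]. The following example combines Grigoriev's functional with a midpoint argument of the kind used in [KW15].

**Example 6.1.** Let $k,t\ge1$ be integers and $B\ge1$. Split $n=k(2t+1)$ variables into blocks $x^1,\dots,x^k$ of size $m=2t+1$. Put $u_j=|x^j|-t$ and $q=\sum_j u_j(u_j-1)$, so that $q_{\min}=0$. We claim that for $0<\gamma\le1/4$,

$$
N_r(q,\gamma)=\begin{cases}2^k&\text{if }1\le r\le t,\\ 1&\text{if }r\ge t+1.\end{cases}
$$

At least one cut is needed, since $B\ge\gamma$. For $r\ge t+1$, Theorem 2.5 applies to each block, so $z\ge0$ is a cut.

For every $r$, the $2^k$ inequalities $z\ge\sum_j\ell_j$ with $\ell_j\in\{-u_j,\,u_j-1\}$ are cuts, because each $u_j(u_j-1)-\ell_j$ is a square. They imply $z\ge0$ at all binary points.

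It remains to prove the lower bound for $r\le t$. The zero set of $q$ on the cube is $Z^k$, where $Z=\{x\in\{0,1\}^m : |x|\in\{t,t+1\}\}$ is closed under complementation. As in Section 4, every point of $Z^k$ must satisfy $\ell>-\gamma$ for some cut $z\ge\ell(x)$ in the family.

Suppose that one cut covers two points of $Z^k$ that are complementary in block $j$. Replacing block $j$ by $(\frac12,\dots,\frac12)$ in both points does not change their midpoint. So $\ell>-1/4$ at one of the two modified points. Fix the other blocks as in that point, set $z=-1/4$, and let $\tau=t+\frac12$. Then $z-q=-(|x^j|-\tau)^2$.

Now apply $E_\tau$ to (1). The left-hand side is negative by (E1). On the right-hand side, the middle term vanishes by (E2), and the other two are nonnegative by Proposition 3.3(a). This is a contradiction. Hence the points covered by one cut take at most $|Z|/2$ values in each block, and at least $2^k$ cuts are needed.

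## 7 Conclusion and Outlook

For unconstrained binary quadratic problems in epigraph form, we have determined the worst-case number of SOS cuts of order $r\le n/2$ that close the gap: for even $n$ it is $2^{\,n-2r+o(n)}$. The lower bound already applies at an inverse polynomial gap and to a product of two affine functions. Neither a better rule for selecting cuts nor branching on variables avoids it. With $s$ auxiliary continuous variables, the exponent can be divided by at most $s+1$.

Several questions remain. The sharp bound assumes $B\ge n^6$, and for $n\le B<n^6$ we only obtain Theorem 4.4(a). We have not determined the trade-off at a constant relative gap. Finally, our proof does not cover certificates that use further constraints as generators, such as an objective cutoff, earlier cuts as in [GVA16], or cuts found by the MILP solver as proposed in [Egg+26, Section 8]. Changes of this kind are natural candidates for improving the worst case.
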